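# How Lazy Can Bilevel Optimization Be? The Optimal Number of Second-Order Refreshes

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergradient methods for stochastic bilevel optimization use Hessian- and Jacobian-vector products of the lower-level objective. Lazy methods refresh these products only occasionally, but their existing guarantees do not reduce the order of the number of refreshes. We determine, up to constant factors, how many refreshes $K$ are needed to reach hypergradient norm $\epsilon$ with $N$ stochastic gradients. Let the lower-level Hessian have Hölder order $p\ge1$. For nonconvex problems, the optimal trade-off is

$$K^{p+3}N^{p-1}=\Theta(\epsilon^{-4(p+1)})\qquad\text{for }\epsilon^{-4}\lesssim N\lesssim\epsilon^{-3-3/p}.$$

For strongly convex and Polyak–Łojasiewicz problems, the optimal gradient complexity with a fixed number $K$ of refreshes is

$$\Theta\big(\epsilon^{-2}+\epsilon^{-2(p+1)/(p+K(p-1))}\big).$$

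In particular, with a Lipschitz third derivative, the optimal gradient complexity requires $\Theta(\epsilon^{-8/5})$ refreshes in the nonconvex case and *exactly one* in the strongly convex case. The upper bounds come from a single-loop method that corrects stale products using noisy gradients. The lower bounds hold for all randomized algorithms, even with noiseless refreshes.

## 1 Introduction

**1) Background and Motivation:** We study the problem

$$\min_x\ \ell(x)\triangleq f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y),\tag{1}$$

where the upper-level (UL) objective $f$ and the lower-level (LL) objective $g$ are accessed through samples, and $g$ is strongly convex in $y$. The gradient of $\ell$ involves a Hessian-vector product (HVP) and a Jacobian-vector product (JVP) of $g$. We call one evaluation of this pair, at one point and on a batch of any size, a *refresh*.

The SO-Lazy-BiO paper (Anonymous) asks whether provably convergent methods can use fewer such evaluations. Its algorithm reuses each pair for several iterations. To reach $\mathbb E\|\nabla\ell\|^2\le\epsilon^2$, its analysis needs $O(\epsilon^{-4})$ small-batch refreshes or $O(\epsilon^{-2})$ large-batch refreshes (Theorems E.7 and F.5 there). Non-lazy methods have the same orders, and a longer lazy period does not improve these bounds. This leaves the following question.

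> **(Q)**: For a given budget of stochastic gradients, what is the smallest possible number of second-order refreshes?

**2) Technical Challenges:** A stale product acquires error of order $\epsilon$ after a single step of length $\epsilon$, however smooth $g$ is. Recomputing it by finite differences amplifies the gradient noise. An optimal algorithm therefore has to combine the two sources of information.

A matching lower bound faces a separate difficulty. Known constructions hide a chain of small bumps inside $g$. Joint smoothness of order $p$ allows only $\epsilon^{-1-1/p}$ such bumps, which is $\epsilon^{-3/2}$ for $p=2$ and falls short of the true answer $\epsilon^{-8/5}$.

Our contributions are as follows.

- We give a single-loop method, T-Lazy-BiO, that *transports* the last refresh along the trajectory. Noisy gradients estimate only the change in the products.
- We prove matching lower bounds. The LL objective hides one random quadratic form, and the UL objective forces the algorithm to apply it to many successive vectors.
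- We show that improving the order of the refresh count requires both $p>1$ and access to $\nabla_xg$. For its own oracles, large-batch SO-Lazy-BiO already has the optimal refresh count.

**Table 1:** Minimum number of refreshes compatible with the optimal gradient complexity.

| Order of $\nabla^2g$ | Nonconvex, $N=\Theta(\epsilon^{-4})$ | Strongly convex, $N=\Theta(\epsilon^{-2})$ |
|---|---|---|
| $p=1$ (Lipschitz Hessian) | $\Theta(\epsilon^{-2})$ | $\Theta(\log(1/\epsilon))$ |
| $p=2$ (Lipschitz third derivative) | $\Theta(\epsilon^{-8/5})$ | $1$ |
| any $1<p<3$ | $\Theta(\epsilon^{-8/(p+3)})$ | $\lceil1/(p-1)\rceil$ |
| $p\ge3$ | $0$ | $1$ |

## 2 Related Work

① **Hypergradient-Based Bilevel Optimization:** Finite-time analysis begins with Ghadimi & Wang (2018). AmIGO (Arbel & Mairal, 2022) and SOBA (Dagréou et al., 2022) attain $O(\epsilon^{-4})$ sample complexity and evaluate second-order information in every iteration. Our three-variable iteration is that of SOBA, whose LL smoothness assumption is our case $p=2$.

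② **Hessian/Jacobian-Free Bilevel Optimization:** Without refreshes, the nonconvex complexity for $p=1$ is $\Theta(\epsilon^{-6})$. With smoothness of order $p$ in $y$ alone, it is $\Theta(\epsilon^{-4-2/p})$ (Chen et al., 2025; Gu et al., 2026; Pan & Yang, 2026; Wu et al., 2026). These results concern $K=0$. Our smoothness assumption is joint in $(x,y)$.

We take the projected auxiliary variable and finite-difference products from Yang et al. (2023) and Pan & Yang (2026). From the three 2026 papers above we take two lower-bound devices: a bounded coupling to an LL coordinate, and a chain with only one active term. They build on Carmon et al. (2020) and Arjevani et al. (2023).

③ **Other Uses of Infrequent Evaluations:** Lazy Hessians have been studied with exact gradients, both for single-level problems (Doikov et al., 2023; Zhang et al., 2026) and for Newton-type bilevel methods (Yang et al., 2026). There the Hessian accelerates an iteration whose gradient is already available. Here it is part of the gradient being estimated.

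Our recursive estimator is related to those of Fang et al. (2018) and Arjevani et al. (2020), and its extrapolated queries to Cutkosky & Mehta (2020). The one-refresh result is analogous to Le Cam's one-step estimator. Braverman et al. (2020), among others, use random matrices to bound matrix-vector query complexity.

## 3 Preliminaries

**1) The Second-Order Field:** For $w=(x,y,z)$, define

$$Q(w)=(Q^x(w),Q^y(w))\triangleq\big(\nabla^2_{xy}g(x,y)z,\ \nabla^2_{yy}g(x,y)z\big).$$

Let $z^*(x)=-[\nabla^2_{yy}g]^{-1}\nabla_yf$, evaluated at $(x,y^*(x))$. Then $\nabla\ell(x)=\nabla_xf+Q^x$ at $(x,y^*(x),z^*(x))$. For positive constants $\beta_x,\beta_z$, our algorithm follows the direction

$$D(w)\triangleq\big(\beta_x(\nabla_xf+Q^x),\ \nabla_yg,\ \beta_z(\nabla_yf+Q^y)\big).\tag{2}$$

**2) Estimating $Q$ and Its Increments:** Put $k=\lceil p\rceil$. Let $b_0,\dots,b_k$ be the Lagrange basis polynomials for the nodes $0,\dots,k$, and let $\widehat\nabla_ng$ denote an average of $n$ fresh gradient samples. Since $Q(w)$ is the derivative of $\tau\mapsto\nabla g(x,y+\tau z)$ at zero, it can be estimated by

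$$\widehat Q_{h,n}(w)=\frac1h\sum_{i=0}^kb_i'(0)\,\widehat\nabla_ng(x,y+ihz).\tag{3}$$

For $d=w'-w$ with $0<\|d\|\le h$, we estimate $Q(w')-Q(w)$ by the *transport*

$$\widehat T_{h,n}(w,w')=\sum_{i=0}^k\Big[b_i\Big(\frac{\|d\|}h\Big)-b_i(0)\Big]\widehat Q_{h,n}\Big(w+ih\frac d{\|d\|}\Big).\tag{4}$$

We set $\widehat T_{h,n}(w,w)=0$. Both estimators use $O(n)$ gradients. A stale product has bias of order $\|d\|$, whereas the transport has bias of order $h^{p-1}\|d\|$ (Lemma A.3).

## 4 The T-Lazy-BiO Algorithm

Let $\Pi$ project the $z$-block onto the ball of radius $B=L/\mu$, with $L,\mu$ as in Section 5.1. The constants $\beta_x,\beta_z,\eta,\theta,\bar h$ are fixed in Appendix B.

---

**Algorithm 1** T-Lazy-BiO

**Input:** $w_0=(x_0,y_0,0)$ and one of the schedules below.

**For** $t=0,\dots,T-1$:

1. Compute the estimate $q_t$ of $Q(w_t)$ prescribed by the schedule.
2. Form $\widehat D_t$ from (2), using $q_t$ and fresh minibatch estimates of $\nabla f$ and $\nabla_yg$.
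3. Set $w_{t+1}=\Pi(w_t-\eta_t\widehat D_t)$.

---

**Schedule I (nonconvex).** Choose $h\in[\epsilon,1]$. Set $T=\lceil\epsilon^{-2}\rceil$, $P=\lceil h^{1-p}\rceil$ and $n=\lceil h^{-p-3}\rceil$. Refreshes and the minibatches in Step 2 use $\lceil\epsilon^{-2}\rceil$ samples. Let

$$q_t=\begin{cases}\text{a refresh at }w_t,&t\equiv0\pmod P,\\ q_{t-1}+\widehat T_{h,n}(w_{t-1},w_t),&\text{otherwise.}\end{cases}$$

Take $\eta_t=\epsilon/\|\widehat D_t\|$, with no step if $\widehat D_t=0$. Output $x_t$, where $t$ is uniform among the $\lceil T/2\rceil$ indices with the smallest $\|\widehat D_t\|$.

**Schedule II (Polyak–Łojasiewicz).** Choose $K\ge0$, with $K=0$ if $p=1$, and put $r=\epsilon^{1/(p+K(p-1))}$. For $0\le j\le K$, let $t_{j+1}$ be the first $t$ with $\theta^t\le r^{p+j(p-1)}$. Set $T=t_{K+1}$ and $\eta_t=\eta$. Step 2 uses $\lceil\theta^{-2t}\rceil$ samples. With $n_t=\lceil h_t^{-2p-2}\rceil$, proceed in phases:

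- For $t<t_1$, set $h_t=\theta^{t/p}$ and $q_t=\widehat Q_{h_t,n_t}(w_t)$.
- At time $t_j$, for $1\le j\le K$, compute a refresh $\bar q_j$ with $\lceil\theta^{-2T}\rceil$ samples. For $t_j\le t<t_{j+1}$, set $h_t=\bar h\,\theta^{(t-t_j)/(p-1)}$ and

$$q_t=\begin{cases}\bar q_j+\widehat T_{h_t,n_t}(w_{t_j},w_t),&\|w_t-w_{t_j}\|\le h_t,\\ \widehat Q_{h_t,n_t}(w_t),&\text{otherwise.}\end{cases}$$

Output $x_T$.

## 5 Theoretical Performance Analysis

### 5.1 Assumptions

Fix a real $p\ge1$ and positive constants $\mu,L,\Delta,\sigma$ with $L\ge4\mu$. Write $p=k-1+\alpha$, where $k=\lceil p\rceil$ and $\alpha\in(0,1]$. Unmarked norms are Euclidean or operator norms, and $\ell^*=\inf\ell$.

**Assumption 5.1** (UL Objective). The gradient $\nabla f$ is $L$-Lipschitz, $\|\nabla_yf(x,y^*(x))\|\le L$ for all $x$, and $\ell(x_0)-\ell^*+\|y_0-y^*(x_0)\|^2\le\Delta$.

**Assumption 5.2** (LL Objective). Each $g(x,\cdot)$ is $\mu$-strongly convex. Jointly in $(x,y)$, we have $\|\nabla^jg\|\le L$ for $2\le j\le k+1$, and $\nabla^{k+1}g$ is $\alpha$-Hölder with constant $L$.

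**Assumption 5.3** (Oracles). A *gradient call* at $(x,y)$ returns unbiased estimates of $\nabla f$ and $\nabla g$, each with variance at most $\sigma^2$. A *refresh* at $w$ with batch size $b$ returns an unbiased estimate of $Q(w)$ with variance at most $\sigma^2\|z\|^2/b$. Every call uses fresh samples.

Fresh samples are also used by SO-Lazy-BiO and in the lower bounds of Section 2. If a smooth sample could be evaluated at two points, two gradients would simulate an HVP and the distinction between the oracles would disappear.

**Definition 5.4** (Feasible Budgets). A pair $(N,K)$ is *$\epsilon$-feasible* if some randomized adaptive algorithm, using at most $N$ gradient calls and $K$ refreshes, returns $\hat x$ with $\mathbb E\|\nabla\ell(\hat x)\|^2\le\epsilon^2$ on every admissible instance in every dimension.

Below, $c$, $C$ and all hidden constants depend only on $(p,\mu,L,\Delta,\sigma)$ unless stated otherwise, and $\epsilon$ is sufficiently small.

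### 5.2 Main Results

**Theorem 5.5** (Nonconvex $\ell$). *Under Assumptions 5.1–5.3, let $K^*(N,\epsilon)$ be the least $K$ for which $(N,K)$ is $\epsilon$-feasible.*

1. *If $N\le c\epsilon^{-4}$, no $K$ is feasible.*
2. *If $C\epsilon^{-4}\le N\le c\epsilon^{-3-3/p}$, then*
$$K^*(N,\epsilon)=\Theta\Big(\epsilon^{-2}(N\epsilon^2)^{-\frac{p-1}{p+3}}\Big).$$
3. *If $N\ge C\max\{\epsilon^{-4},\epsilon^{-3-3/p}\}$, then $K^*(N,\epsilon)=0$.*

Part 2 is the main assertion. Parts 1 and 3 show that its range cannot be extended, and Part 1 is inherited from single-level optimization.

**Theorem 5.6** (Polyak–Łojasiewicz or Strongly Convex $\ell$). *Suppose in addition that $\|\nabla\ell\|^2\ge2\mu(\ell-\ell^*)$. For each fixed $K\ge0$, the least $N$ for which $(N,K)$ is $\epsilon$-feasible is*

$$\Theta\Big(\epsilon^{-2}+\epsilon^{-\frac{2(p+1)}{p+K(p-1)}}\Big),$$

*with constants that may depend on $K$. The least number of refreshes permitting $N=O(\epsilon^{-2})$ is $\lceil1/(p-1)\rceil$ for $p>1$, and $\Theta(\log(1/\epsilon))$ for $p=1$. The lower bounds hold for strongly convex $\ell$ and quadratic $f$.*

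**Corollary 5.7** (Lipschitz Third Derivative). *Let $p=2$. For nonconvex $\ell$, T-Lazy-BiO uses $O(\epsilon^{-4})$ gradients and refreshes once every $\Theta(\epsilon^{-2/5})$ iterations. It makes $\Theta(\epsilon^{-8/5})$ refreshes, which is optimal, and these contain $O(\epsilon^{-18/5})$ second-order samples in total. For strongly convex $\ell$, the optimal gradient complexity is $\Theta(\epsilon^{-3})$ with no refresh and $\Theta(\epsilon^{-2})$ with one.*

The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

### 5.3 Performance without $\nabla_xg$

The transport uses $\nabla_xg$, which SOBA and SO-Lazy-BiO never evaluate. This gradient is necessary.

**Theorem 5.8.** *Suppose gradient calls return only $\nabla f$ and $\nabla_yg$, even without noise. For every $p$ and every $N$, feasibility requires $K=\Omega(\epsilon^{-2})$ for nonconvex $\ell$ and $K=\Omega(\log(1/\epsilon))$ for strongly convex $\ell$.*

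The $O(\epsilon^{-2})$ refresh count in Theorem F.5 of the SO-Lazy-BiO paper is therefore optimal for its oracles. It also follows that the term $\Delta_0/T$ in that paper's Theorem 5.7, where $T$ counts all iterations, must carry a factor that grows with the lazy period.

## 6 Conclusion

With only a Lipschitz LL Hessian, laziness cannot improve the order of the refresh count at the optimal gradient budget. Any higher Hölder order permits an improvement, and Theorems 5.5 and 5.6 give its exact size.

We have treated condition numbers as constants and counted an HVP and a JVP together. The lower bounds are high-dimensional and do not give the algorithm $\nabla^2_{xx}g$, which is absent from the hypergradient. The nonconvex trade-off may change if $f$ also has higher-order smoothness.

## A Supporting Lemmas

Write $e_x=\|\nabla\ell(x)\|$, $e_y=\|y-y^*(x)\|$, $e_z=\|z-z^*(x)\|$ and $E^2=e_x^2+e_y^2+e_z^2$. The first lemma is standard (Ghadimi & Wang, 2018; Dagréou et al., 2022).

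**Lemma A.1.** *We have $\|z^*\|\le B$. For a constant $\Lambda\ge L$, the maps $y^*,z^*,\nabla\ell$ are $\Lambda$-Lipschitz and*

$$\|\nabla_xf+Q^x-\nabla\ell\|\le\Lambda(e_y+e_z),\qquad\|\nabla_yf+Q^y-\nabla^2_{yy}g\,(z-z^*)\|\le\Lambda e_y.$$

*Proof.* Strong convexity gives the bound on $z^*$ and makes $y^*$ $(L/\mu)$-Lipschitz. For every $p\ge1$, the Hessian $\nabla^2g$ is bounded and $L$-Lipschitz. Thus $z^*$ is a product of bounded Lipschitz maps, and $\nabla\ell$ is such a product plus a Lipschitz map.

For the inequalities, write $z=z^*+(z-z^*)$. In $\nabla f+Q(x,y,z^*)$, replacing $y$ by $y^*$ changes the value by at most $L(1+B)e_y$ and yields $(\nabla\ell,0)$. ∎

**Lemma A.2** (Interpolation). *Let $\varphi$ be vector-valued on $[0,kh]$. Suppose $\varphi^{(j)}$ is $\alpha$-Hölder with constant $H$, where $j\le k$ and $j+\alpha\ge1$. For $0\le\tau\le h$,*

$$\Big\|\sum_i[b_i(\tau/h)-b_i(0)]\varphi(ih)-[\varphi(\tau)-\varphi(0)]\Big\|\le CH\tau h^{j+\alpha-1}.$$

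*Proof.* The expression inside the norm is linear in $\varphi$ and vanishes on polynomials of degree at most $k$. After subtracting the Taylor polynomial at zero, we may assume $\|\varphi(t)\|\le Ht^{j+\alpha}$. Now use $|b_i(\tau/h)-b_i(0)|\le C\tau/h$. ∎

**Lemma A.3** (Bias and Variance). *Let $h\le1$.*

1. *If $\|z\|\le B+k$, then $\widehat Q_{h,n}(w)$ has bias at most $Ch^p$ and variance at most $C/(nh^2)$.*
2. *If $\|z\|\le B$ and $\|d\|\le h$, then $\widehat T_{h,n}(w,w+d)$ has bias at most $Ch^{p-1}\|d\|$ and variance at most $C\|d\|^2/(nh^4)$.*

*Proof.* For Part 1, apply Lemma A.2 to $\varphi(\tau)=\nabla g(x,y+\tau z)$ with $j=k$. Divide by $\tau$ and let $\tau\to0$ to obtain the bias bound. The variance bound follows because the weights in (3) are $O(1/h)$.

For Part 2, take $\varphi(\tau)=Q(w+\tau d/\|d\|)$. This is the product of $\nabla^2g$ along a line with an affine vector that is bounded on $[0,kh]$. By the product rule, $\varphi^{(k-1)}$ is $\alpha$-Hölder with constant $C$. Lemma A.2 bounds the interpolation error by $Ch^{p-1}\|d\|$. The weights in (4) are $O(\|d\|/h)$, so Part 1 gives the remaining bias and the variance. ∎

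## B Theoretical Analysis of T-Lazy-BiO

### B.1 Descent in the Potential Function

Let $W(w)=\ell(x)-\ell^*+\frac12e_y^2+\frac12e_z^2$. For $d=(d_x,d_y,d_z)$, put

$$S(d)=-\langle\nabla\ell,d_x\rangle-\langle y-y^*,d_y\rangle-\langle z-z^*,d_z\rangle+\Lambda(e_y+e_z)\|d_x\|.$$

The map $S$ is positively homogeneous and $CE$-Lipschitz.

**Lemma B.1.** *Set $\beta_z=\mu^2/\Lambda^2$ and $\beta_x=\beta_z\mu/(24\Lambda^2)$. Then*

$$W(\Pi(w-d))\le W(w)+S(d)+C\|d\|^2,\qquad S(D)\le-cE^2,\qquad cE\le\|D\|\le CE.$$

*Proof.* Projection does not increase the distance to $z^*$. The first inequality then follows by expanding the squares and using the Lipschitz bounds in Lemma A.1.

Write $s=e_y+e_z$. Lemma A.1, strong convexity and Young's inequality give

$$\begin{aligned}S(D)&\le\beta_x(-e_x^2+2\Lambda e_xs+\Lambda^2s^2)-\mu e_y^2-\beta_z(\mu e_z^2-\Lambda e_ye_z)\\&\le-\tfrac{\beta_x}2e_x^2+6\beta_x\Lambda^2(e_y^2+e_z^2)-\tfrac\mu2e_y^2-\tfrac{\beta_z\mu}2e_z^2\le-cE^2.\end{aligned}$$

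Lemma A.1 also gives $\|D\|\le CE$. Finally, $cE^2\le|S(D)|\le CE\|D\|$. ∎

Below, a subscript $t$ denotes evaluation at $w_t$, and $\delta_t=\|\widehat D_t-D_t\|$. For a random vector $X$, write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Note that $W_0\le C$. It suffices to reach accuracy $C\epsilon$, since we can then rescale $\epsilon$.

### B.2 Proof of the Upper Bounds in Theorem 5.5

Under Schedule I, each step has length at most $\epsilon\le h$. The error $q_t-Q(w_t)$ consists of the last refresh error, fewer than $P$ conditional biases, and fewer than $P$ martingale differences. Lemma A.3 and $P\le2h^{1-p}$ give

$$\|\delta_t\|_{L^2}\le C\Big(\epsilon+P\epsilon h^{p-1}+\epsilon\sqrt{P/(nh^4)}\Big)\le C\epsilon.\tag{5}$$

If $D_t$ and $\widehat D_t$ are nonzero, their unit directions differ by at most $2\delta_t/\|D_t\|$. Lemma B.1 therefore yields

$$W_{t+1}\le W_t-c\epsilon E_t+C\epsilon\delta_t+C\epsilon^2.$$

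This also holds when $D_t=0$, since then $E_t=0$, and when $\widehat D_t=0$, since then $E_t\le C\delta_t$. Summing, and writing $\bar\delta=T^{-1}\sum_t\delta_t$, we get

$$\frac1T\sum_t\|\widehat D_t\|\le\frac CT\sum_tE_t+\bar\delta\le C(\epsilon+\bar\delta).$$

At each index eligible for output, $\|\widehat D_t\|$ is at most twice this average. Hence $E_t\le C(\epsilon+\bar\delta+\delta_t)$ at such an index. At least half the indices are eligible, so (5) gives $\mathbb E\|\nabla\ell(\hat x)\|^2\le C\epsilon^2$.

The numbers of gradient calls and refreshes are, respectively,

$$O(\epsilon^{-4}+\epsilon^{-2}h^{-p-3})\qquad\text{and}\qquad O(1+\epsilon^{-2}h^{p-1}).$$

For Part 2, take $h=(C'/(N\epsilon^2))^{1/(p+3)}$ with $C'$ a large constant. This lies in $[\epsilon^{1/p},1]$ throughout the stated range and gives the claimed bound. For $p=2$ and $N=\Theta(\epsilon^{-4})$, it gives $h=\Theta(\epsilon^{2/5})$ and the counts in Corollary 5.7.

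For Part 3, take $h=\epsilon^{1/p}$ and replace each refresh by $\widehat Q_{h,n'}$ with $n'=\lceil h^{-2p-2}\rceil$. Its $L^2$ error is $O(\epsilon)$, so (5) still holds. The added cost is $O(\epsilon^{-2}h^{-p-3})=O(\epsilon^{-3-3/p})$. ∎

### B.3 Proof of the Upper Bounds in Theorem 5.6

Smoothness and the Polyak–Łojasiewicz inequality give $cE^2\le W\le CE^2$. By Lemma B.1,

$$W_{t+1}\le W_t+\eta(-cE_t^2+CE_t\delta_t)+C\eta^2(E_t^2+\delta_t^2).$$

For a small constant $\eta$, there is therefore a constant $\theta\in[1/2,1)$ with $W_{t+1}\le\theta^4W_t+C\delta_t^2$.

Let $A_t=\max_{i<t}\theta^{-i}\|\delta_i\|_{L^2}$, with $A_0=0$. Unrolling the recursion, and then summing step lengths, gives for all $i\le t$

$$\|E_i\|_{L^2}\le C(1+A_t)\theta^i,\qquad\|w_t-w_i\|_{L^2}\le C(1+A_t)\theta^i.\tag{6}$$

We show that $A_t$ stays bounded. For $t<t_1$, Lemma A.3 gives $\|\delta_t\|_{L^2}\le C\theta^t$.

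Now let $t_j\le t<t_{j+1}$ and $d=w_t-w_{t_j}$. If $\|d\|\le h_t$, the transport has conditional $L^2$ error at most $Ch_t^{p-1}\|d\|$. Otherwise, the direct estimate has conditional $L^2$ error at most $Ch_t^p\le Ch_t^{p-1}\|d\|$. Adding the refresh and minibatch errors and using (6),

$$\|\delta_t\|_{L^2}\le C\theta^t+Ch_t^{p-1}\|d\|_{L^2}\le\big[C+C'\bar h^{p-1}(1+A_t)\big]\theta^t.$$

Choose $\bar h\le1$ with $C'\bar h^{p-1}\le1/2$. Then $A_t\le2C+1$ by induction, and (6) gives $\|E_T\|_{L^2}=O(\epsilon)$.

Within each phase, $h_t$ decreases geometrically and stays above $\bar hr$. The number of gradient calls is thus $O(\epsilon^{-2}+(K+1)r^{-2p-2})$, as claimed.

For $p=1$, the exponent does not depend on $K$, so the schedule with $K=0$ suffices. Refreshing at every step instead gives $N=O(\epsilon^{-2})$ with $K=T=O(\log(1/\epsilon))$. ∎

## C Lower Bounds

### C.1 Two Single-Level Bounds

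Rescaling $f$ and $g$, we assume $\mu=1/2$ and $L\ge2$. All instances start at the origin. When $g=y^2/2$, refreshes carry no information, so single-level bounds apply.

Arjevani et al. (2023) prove the following. For $\epsilon\le c\sqrt{L\Delta}$, randomized algorithms need $\Omega(\Delta L\sigma^2\epsilon^{-4})$ unbiased gradients of variance $\sigma^2$ to reach expected gradient norm $\epsilon$ on $L$-smooth functions with initial gap $\Delta$. This gives Part 1 of Theorem 5.5.

For Theorem 5.6, take $f_\pm=\frac12(x\mp4\epsilon)^2$ with $x\in\mathbb R$ and Gaussian gradient noise. A feasible algorithm identifies the sign with probability at least $15/16$. The two transcripts have KL divergence at most $32N\epsilon^2/\sigma^2$, so Pinsker's inequality gives $N=\Omega(\epsilon^{-2})$.

### C.2 The Lower-Level Objective

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-3,3]$ and $0$ outside $(-4,4)$. Let $\psi(t)=\int_0^t\chi$. For $h\in(0,1]$, a small constant $\kappa$, and a symmetric $m\times m$ matrix $M$, define

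$$\lambda=\kappa h^{p-1},\qquad Y(x)=\frac\lambda2\chi(\|x\|/h)\,x^\top Mx,\qquad g(x,y)=\frac{y^2}2-h\psi(y/h)Y(x).\tag{7}$$

Here $x\in\mathbb R^m$ and $y\in\mathbb R$.

**Lemma C.1.** *If $\|M\|\le3$ and $\kappa$ is small enough, then $g$ satisfies Assumption 5.2, $y^*=Y$, and $\|\nabla^2Y\|\le C_0\lambda$ for an absolute constant $C_0$. For every $M$, the vector $\nabla g(x,y)-(0,y)$ is linear in $M$ and has norm at most $Ch^{p+1}\|M\|_F$.*

*Proof.* We have $g-y^2/2=-\kappa h^{p+2}\Psi(x/h,y/h)$, where $\Psi(s,t)=\frac12\psi(t)\chi(\|s\|)s^\top Ms$. The $j$th derivative of $\Psi$ is bounded by $C_j\|M\|$, independently of $m$. Hence

$$\|\nabla^j(g-y^2/2)\|\le C_j\kappa h^{p+2-j}\|M\|.$$

Taking $j=1$ proves the last claim. Taking $2\le j\le k+1$ proves strong convexity and the derivative bounds. At two points a distance $\tau$ apart, $\nabla^{k+1}g$ differs by at most $C\kappa\min\{h^\alpha,h^{\alpha-1}\tau\}\le C\kappa\tau^\alpha$.

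The same scaling bounds $\nabla^2Y$. Finally, $|Y|\le24\kappa h^{p+1}\le3h$, so $\partial_yg(x,Y(x))=0$. ∎

Section C.3 appends $m$ UL coordinates on which $g$ does not depend. Let $m'\le2m+1$ be the total dimension. The samples of $g$ are

$$g(x,y;\zeta)=g(x,y)+\langle\zeta,(x,y)\rangle,\qquad\zeta\sim\mathcal N(0,\sigma^2I/m').$$

Refreshes are then exact. The gradients of $f$ will also be exact.

Draw $M\sim\mathcal N(0,\frac2m\mathrm{Id})$ in the space of symmetric matrices with the Frobenius inner product. This is the Gaussian orthogonal ensemble. We keep $N,K,\epsilon$ fixed and let $m\to\infty$. It is standard that $\mathbb P(\|M\|\le3)\to1$. Also, for an independent unit vector $u$, we have $\|Mu\|\to1$ and $u^\top Mu\to0$ in probability.

Every oracle answer about $g$ amounts to a linear observation $\mathcal AM$ with $\operatorname{rank}\mathcal A\le m+1$. The observation is exact for a refresh and has Gaussian noise for a gradient call.

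**Lemma C.2** (Posterior). *After adaptively chosen gradient calls to $g$ and exact linear observations, $M$ has a Gaussian conditional law $\mathcal N(\bar M,\Sigma)$, and $\bar M$ is a martingale. Moreover:*

1. *$\Sigma\preceq\frac2m\mathrm{Id}$.*
2. *Each increment of $\bar M$ has conditional mean squared Frobenius norm at most $\frac2m\operatorname{rank}\mathcal A$. For a gradient call, it is also at most $Ch^{2p+2}$.*
3. *Let $V$ be the common kernel of the exact observations, and $\Pi_V$ the orthogonal projection onto it. If $Nh^{2p+2}\le c$, then $\Sigma\succeq\frac1m\Pi_V$.*

*Proof.* Each observation map is determined by the past and by randomness independent of $M$. The usual Gaussian conditioning formulas therefore apply at each step. With noise covariance $\tau^2I$, the mean increment is centered and has covariance

$$\Sigma-\Sigma^+=\Sigma\mathcal A^*(\mathcal A\Sigma\mathcal A^*+\tau^2I)^\dagger\mathcal A\Sigma.$$

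This operator lies between $0$ and $\Sigma$ and has rank at most $\operatorname{rank}\mathcal A$. That proves Part 1 and the first bound in Part 2. For a gradient call, its trace is at most $(m+1)(2/m)^2\|\mathcal A\|^2m'/\sigma^2\le Ch^{2p+2}$.

The posterior is supported on a translate of $V$. Its precision there is the restriction of the quadratic form $\frac m2\mathrm{Id}+\frac{m'}{\sigma^2}\sum\mathcal A^*\mathcal A$, where the sum runs over gradient calls. This form is at most $m\,\mathrm{Id}$ when $Nh^{2p+2}\le c$, which proves Part 3. ∎

### C.3 The Nonconvex Upper-Level Objective

The UL variable has two blocks $v,s\in\mathbb R^m$, and $v$ records progress through $T$ stages. In stage $j$, the objective pulls $s$ toward a random unit vector $u_j$. The LL solution displaces the resulting equilibrium in the direction $Mu_j$. Only after this displacement does $f$ reveal the next descent direction for $v$. Since $s$ stays bounded, the same matrix serves in every stage.

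Let $e_1,\dots,e_T$ be a uniformly random orthonormal frame, and let $u_1,\dots,u_T$ be independent uniform unit vectors. The two families and $M$ are mutually independent. Write $v_j=\langle e_j,v\rangle$ and $v_0=1$. Put $\omega=\min\{1/12,1/(4C_0)\}$ and fix smooth functions as follows:

- $a$ is odd and nondecreasing. It vanishes on $[-\frac14,\frac14]$, satisfies $a'\ge1$ for $\frac12\le|t|\le1$, and satisfies $a'=0$ for $|t|\ge2$.
- $\pi_0:\mathbb R\to[0,1]$ equals $0$ for $|t|\le\frac12$ and $1$ for $|t|\ge\frac34$.
- $\pi_1:\mathbb R\to[0,1]$ equals $0$ for $|t|\le\frac34$ and $1$ for $|t|\ge1$.
- $\phi:\mathbb R\to[0,1]$ equals $0$ for $t\le\omega/4$ and $1$ for $t\ge\omega/2$.

For a small constant $\gamma\le1$, a large constant $A$, and $\rho$ a large constant multiple of $\sqrt T$, define

$$\begin{aligned}\Gamma_j(v)&=\pi_1(v_{j-1})\,\chi\Big(4\sum_{i=j}^T\pi_0(v_i)\Big),\\H(v,s)&=\sum_{j=1}^T\Gamma_j(v)\Big[\psi(\langle u_j,s\rangle)+\gamma v_j\,\chi(\|s\|)\,\phi(\langle Mu_j,s\rangle)\Big],\\F(v,s)&=\frac12\|s\|^2+\frac\gamma4\|v\|^2-\chi(\|v\|/\rho)\Big[A\sum_{j=1}^Ta(v_j)+H(v,s)\Big].\end{aligned}$$

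Set $\nu=\lambda/\omega$ and $R=4\epsilon/(\nu\gamma)$. Assume $C\epsilon^{1/p}\le h\le1$, so that $R\le h$. For $x=(Rv,Rs)$, let

$$f(x,y)=\nu R^2F(v,s)-y,$$

and let $g$ be (7) applied to the block $Rs$. Then $\ell(x)=\nu R^2\tilde F(v,s)$, where

$$\tilde F(v,s)=F(v,s)-\frac\omega2\chi(R\|s\|/h)\,s^\top Ms.\tag{8}$$

Let $\mathcal G$ be the event that $\|M\|\le3$ and

$$\langle Mu_j,(I-\omega M)^{-1}u_j\rangle\ge3\omega/4\quad\text{for all }j.\tag{9}$$

When $\|M\|\le3$, the left side equals $u_j^\top Mu_j+\omega\langle Mu_j,(I-\omega M)^{-1}Mu_j\rangle$, which is at least $u_j^\top Mu_j+\frac45\omega\|Mu_j\|^2$. Thus $\mathbb P(\mathcal G)\to1$.

**Lemma C.3.** *On $\mathcal G$, we have $\|\nabla^2F\|\le C$ and $\tilde F(0)-\inf\tilde F\le CT$, with $C$ absolute. Moreover, $\|\nabla\tilde F(v,s)\|>\gamma/2$ whenever $\|v\|\ge3\rho$ or $|v_T|<1/2$.*

*Proof.* Suppose the $j$th summand of $H$, or one of its derivatives, is nonzero at a point. Then $|v_{j-1}|>3/4$ and $\sum_{i\ge j}\pi_0(v_i)<1$. In particular, $|v_i|<3/4$ for all $i\ge j$, so this can happen for at most one $j$.

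A nonnegative function with bounded second derivative satisfies $(\pi_0')^2\le C\pi_0$. Hence $\sum_{i\ge j}\pi_0(v_i)$ has bounded gradient at that point, and its Hessian is bounded everywhere. It follows that $H$ and its first two derivatives are bounded by an absolute constant, uniformly in $\gamma\le1$.

The bracket in $F$ therefore has value $O(T)$, gradient $O(\sqrt T)$ and Hessian $O(1)$. Since $\rho\ge\sqrt T$, we get $\|\nabla^2F\|\le C$. The last term of (8) vanishes to first order at zero and has Hessian norm at most $C_0\omega\le1/4$. Hence $\tilde F\ge-CT$, while $\tilde F(0)=0$.

For the gradient bound, consider three cases.

*Case 1: $\|v\|\ge3\rho$.* Then $\|\nabla_v\tilde F\|\ge\frac32\gamma\rho-C(T/\rho+\sqrt T)\ge1$ by the choice of $\rho$.

*Case 2: $\|v\|<3\rho$ and $\frac12\le|v_j|\le1$ for some $j\ge1$.* The derivative along $e_j$ has magnitude at least $A-C-\gamma/2\ge1$ by the choice of $A$.

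*Case 3: neither case holds, and $|v_T|<1/2$.* Let $j\ge1$ be the least index such that $|v_i|<1/2$ for all $i\ge j$. Near $v$, we have $\Gamma_j=1$ and all other $\Gamma_i=0$.

If $\|s\|\ge3$, then $\|\nabla_s\tilde F\|\ge\frac34\|s\|-1-C\gamma\ge1$. If $\|s\|<3$, then

$$\|\nabla_s\tilde F-[(I-\omega M)s-u_j]\|\le C\gamma.$$

So either $\|\nabla_s\tilde F\|>\gamma/2$, or $s$ lies within $C\gamma$ of $(I-\omega M)^{-1}u_j$. In the latter case, (9) gives $\langle Mu_j,s\rangle\ge\omega/2$ for small $\gamma$. The derivative along $e_j$ is then

$$\gamma v_j/2-Aa'(v_j)-\gamma\le-3\gamma/4.\qquad∎$$

Choose $\kappa$ small enough that $\nu\|\nabla^2F\|\le2$, and set

$$T=\lfloor\Delta/(C\nu R^2)\rfloor=\Theta(\epsilon^{-2}h^{p-1}).$$

On $\mathcal G$, the instance satisfies Assumptions 5.1–5.3. Since $\nabla\ell=\nu R\,\nabla\tilde F$, every point covered by Lemma C.3 has $\|\nabla\ell\|>2\epsilon$.

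### C.4 Proof of the Lower Bound in Theorem 5.5

**Proposition C.4.** *If $(N,K)$ is $\epsilon$-feasible and $C\epsilon^{1/p}\le h\le1$, then*

$$K+Nh^{2p+2}\ge c_1\epsilon^{-2}h^{p-1}$$

*for a constant $c_1>0$.*

*Proof.* We run the algorithm against a simulator with states $j=1,\dots,T$.

- On entering state $j$, the simulator reveals $u_j$.
- It answers queries about $g$ truthfully. It answers queries about $f$ using $F^{(j)}$, obtained from $F$ by replacing $v_j,\dots,v_T$ by zero while leaving $\|v\|$ unchanged.
- As soon as $\|\bar Mu_j\|\ge\omega/32$, it reveals $e_j$ and $Mu_j$ and leaves state $j$. It *finishes* if it leaves state $T$.

The function $F^{(j)}$ depends only on revealed quantities, and state changes depend only on the history. Thus Lemma C.2 applies, with each $Mu_j$ counted as an exact observation. In state $j$, each $e_i$ with $i\ge j$ is conditionally uniform on the unit sphere orthogonal to $e_1,\dots,e_{j-1}$.

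*Step 1: the simulation is faithful.* Call a query or output made in state $j$ *bad* if either

- $\|v\|<4\rho$ and $|v_i|\ge1/4$ for some $i\ge j$, or
- $\|s\|<4$ and $\langle Mu_j,s\rangle>\omega/4$.

For $\|v\|<4\rho$, each such $v_i$ has conditional second moment at most $16\rho^2/(m-T)$. For $\|s\|<4$, the variable $\langle Mu_j,s\rangle$ has conditional mean at most $\omega/8$ and variance at most $32/m$. By Chebyshev's inequality and a union bound, a bad point occurs with probability $o(1)$.

At a point that is not bad, $\nabla F=\nabla F^{(j)}$. This is immediate if $\|v\|\ge4\rho$. Otherwise, $F-F^{(j)}$ is locally a smooth multiple of $\chi(\|s\|)\phi(\langle Mu_j,s\rangle)$, whose value and gradient vanish at the point. So the real and simulated runs agree until a bad point occurs or the simulator finishes.

*Step 2: finishing is expensive.* Let $\bar M_j$ be the posterior mean on entering state $j$. Let $X_j$ be the sum of its increments caused by the algorithm's calls in that state. Set both to zero if the state is never entered. The state at the time of a call is determined by the past, so orthogonality of martingale increments and Lemma C.2 give

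$$\sum_j\mathbb E\|X_j\|_F^2\le4K+CNh^{2p+2}.\tag{10}$$

The vector $u_j$ is independent of $\bar M_j$, and there are at most $N+K+T$ observations. Hence

$$\mathbb E\|\bar M_ju_j\|^2=\frac1m\mathbb E\|\bar M_j\|_F^2\le\frac{4(N+K+T)}m=o(1).$$

If the simulator finishes, then $\|\bar M_ju_j\|+\|X_j\|_F\ge\omega/32$ for every $j$. Squaring, summing and taking expectations,

$$(\omega/32)^2\,T\;\mathbb P(\text{finish})\le C(K+Nh^{2p+2})+o(1).$$

*Step 3: conclusion.* Suppose the claimed inequality fails with $c_1$ small. Then $\mathbb P(\text{finish})\le1/4+o(1)$. For large $m$, with probability at least $1/2$, the event $\mathcal G$ holds, the simulator does not finish, and no point is bad.

On this event the real output has $\|v\|\ge4\rho$ or $|v_T|<1/4$, so $\|\nabla\ell(\hat x)\|>2\epsilon$. By averaging, some fixed admissible instance has $\mathbb E\|\nabla\ell(\hat x)\|^2\ge2\epsilon^2$. This contradicts feasibility. ∎

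Now take $h=(c_1/(2N\epsilon^2))^{1/(p+3)}$. In the range of Part 2 of Theorem 5.5, this satisfies $C\epsilon^{1/p}\le h\le1$. Proposition C.4 gives

$$K\ge\frac{c_1}2\epsilon^{-2}h^{p-1}=\Omega\Big(\epsilon^{-2}(N\epsilon^2)^{-\frac{p-1}{p+3}}\Big).\qquad∎$$

### C.5 Proof of the Lower Bound in Theorem 5.6

Use (7) with $h=c(N+1)^{-1/(2p+2)}$, where $c$ is small enough that Part 3 of Lemma C.2 applies and $h^2\le\min\{1,\Delta\}$. For a fixed unit vector $e$, let

$$f(x,y)=\tfrac12\|x-he\|^2-y.$$

If $\|M\|\le3$ and $\kappa$ is small, then $\|\nabla^2Y\|\le1/2$. So $\ell$ is $\frac12$-strongly convex, with initial gap at most $\|\nabla\ell(0)\|^2=h^2$. Moreover,

$$\nabla\ell(hs)=h[(I-\lambda M)s-e]\ \text{ for }\|s\|\le3,\qquad\|\nabla\ell(hs)\|\ge h/2\ \text{ for }\|s\|>3.\tag{11}$$

A refresh at $x$ is determined by $Mx$. We may assume there are exactly $K$ refreshes, and we treat the output as refresh $K+1$. At refresh $j$, choose a unit vector $u_j$ orthogonal to $u_1,\dots,u_{j-1}$ such that the queried $x$ lies in $\operatorname{span}(u_1,\dots,u_j)$. Then reveal $Mu_j$. Let

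$$U_j=\operatorname{span}(e,u_1,\dots,u_j,Mu_1,\dots,Mu_{j-1}).$$

*Step 1: each product has a new component.* For $v\perp U_j$, the matrix $X=\frac12(vu_j^\top+u_jv^\top)$ annihilates $u_1,\dots,u_{j-1}$. It therefore lies in the kernel $V$ of the previous exact observations. Just before $Mu_j$ is revealed, Lemma C.2 gives

$$\operatorname{Var}\langle v,Mu_j\rangle\ge\|X\|_F^2/m=\|v\|^2/(2m).$$

The projection of $Mu_j$ onto $U_j^\perp$ is thus conditionally Gaussian, with covariance at least $I/(2m)$, in dimension at least $m-2j$. By Anderson's inequality, its norm is below $1/2$ with probability at most that of a chi-squared variable with $m-2j$ degrees of freedom being below $m/2$. Hence, with probability $1-o(1)$,

$$\|M\|\le3\quad\text{and}\quad\operatorname{dist}(Mu_j,U_j)\ge1/2\ \text{ for all }j\le K+1.\tag{12}$$

*Step 2: each refresh gains at most a factor $5/\lambda$.* Assume (12). Let $r_j$ be the minimum of $\|(I-\lambda M)s-e\|$ over $s\in\operatorname{span}(u_1,\dots,u_j)$, so that $r_0=1$. Write a minimizer as $s'+\tau u_j$, with $s'$ in the previous span.

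Projecting its residual onto $U_j^\perp$ gives $r_j\ge\lambda|\tau|/2$. The triangle inequality gives $r_j\ge r_{j-1}-2|\tau|$. Together these yield $r_j\ge\lambda r_{j-1}/5$.

By (11), the output satisfies $\|\nabla\ell(\hat x)\|\ge h(\lambda/5)^{K+1}$ on the event (12). Averaging over $M$, feasibility requires

$$\epsilon\ge\tfrac12(\kappa/5)^{K+1}h^{p+K(p-1)}.\tag{13}$$

Substituting $h$ gives $N=\Omega(\epsilon^{-2(p+1)/(p+K(p-1))})$ for fixed $K$. This exponent is at most $2$ exactly when $K(p-1)\ge1$. For $p=1$ and $N=O(\epsilon^{-2})$, inequality (13) gives $(5/\kappa)^K=\Omega(\epsilon^{-1/2})$, so $K=\Omega(\log(1/\epsilon))$. Together with Section C.1, this completes the proof. ∎

### C.6 Proof of Theorem 5.8

Since $y$ is scalar, an exact value of $\nabla_yg$ is a linear observation of $M$ of rank at most one.

In the nonconvex construction, take $h=1$. By Lemma C.2, the right side of (10) becomes $4K+2N/m=4K+o(1)$. The rest of the proof gives $K=\Omega(T)=\Omega(\epsilon^{-2})$.

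In the strongly convex construction, take $h=\min\{1,\sqrt\Delta\}$. There are no noisy observations, so $\Sigma=\frac2m\Pi_V$, and $V$ satisfies at most $N$ additional scalar constraints. In Step 1 of Section C.5, restrict $v$ to the subspace of $U_j^\perp$ on which $X\in V$. Its dimension is at least $m-2j-N$, so (12) and (13) still hold. Since $h$ is now constant, $K=\Omega(\log(1/\epsilon))$. ∎
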